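# Local Attraction Radii in Kernel Memory with a Fixed Laplace Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the storage theorem for the kernel associative memory of Nowicki and Siegelmann without changing their network. Their theorem selects a kernel for each sample, and their estimate of the attraction radius is limited by the closest pair of stored patterns. We show that one Laplace kernel and one saturating sigmoid serve all finite samples. If a pattern is at distance $d$ from its nearest neighbor, and $d$ does not exceed the kernel width, then every input within distance $c\,d/\sqrt{\kappa}$ of the pattern is recalled exactly, in one pass. Here $\kappa$ is the doubling dimension of the sample, and $c$ depends only on the sigmoid. The number of patterns $m$, the input dimension, and the crowding of the other patterns enter only through $\kappa\le\log_2 m$. For a fixed continuous sigmoid, the resulting worst-case factor $(\log m)^{-1/2}$ is optimal among continuous radial kernels that are positive definite in every dimension. Smooth kernels of this class, such as a Gaussian of fixed width, guarantee no positive fraction of $d$, even for three patterns.

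## Introduction

An attractor memory stores patterns as stable states and restores them from corrupted inputs [1]. The pseudoinverse rule [2] makes storage exact for linearly independent patterns. Nowicki and Siegelmann [3] moved this rule to the feature space of a kernel. Their main theorem (Theorem 1 of [3]) states that every finite sample is associated correctly by some kernel. In the proof, this kernel is a Gaussian whose width is fitted to the smallest distance $\delta$ between two patterns. Their Theorem 3 adds the estimate $c/(\|\mathbf S^{-1}\|L)$ for the attraction radius, where $\mathbf S$ is the Gram matrix and $L$ is a Lipschitz constant of the kernel.

Both statements are governed by the closest pair. When two nearly identical patterns arrive, the kernel is refitted, and the guaranteed radius of every other memory drops to the order of $\delta$ or below.

In this paper we remove that dependence. For the Laplace kernel and a sigmoid that is constant near and beyond its values 0 and 1, each pattern attracts a ball proportional to its own nearest-neighbor distance, up to the scale of the kernel width. The proportion is of order $\kappa^{-1/2}$, where $\kappa$ is the doubling dimension of the sample. We also prove that, with a fixed continuous sigmoid, no continuous radial kernel valid in all dimensions achieves a better order.

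### Attraction Radii in Kernel and Dense Memories

The closest later work is that of Iatropoulos, Brea and Gerstner [4]. In a zero-temperature limit of the exponential power kernel they obtain one-step recall within any common radius $r<\delta/2$, where $r$ is the kernel width. For evenly spaced patterns and a tuned width this radius is larger than ours. It is again set by the closest pair, however, and ours can exceed it by a factor exponential in $m$ (Example 1). Basins of kernel Hopfield networks are also examined, largely numerically, in [5].

Softmax, sparse and phase-kernel Hopfield networks [6]–[8] provably retrieve patterns whose separation exceeds a threshold that depends on the inverse temperature. At zero temperature the softmax basins become Voronoi cells, but at a fixed temperature these guarantees exclude close patterns. The singular potentials of Dembo and Zeitouni [9] store arbitrary finite sets. Their contributions add, so with equal charges a large cluster shrinks the basin of an isolated pattern.

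We know of no earlier bound for a fixed kernel memory that is proportional to the local distance and uniform in the spacing of the remaining patterns.

### Kernel Interpolation and Screening

The hidden units of a kernel memory compute the Lagrange functions of kernel interpolation. The standard bounds on these functions [10,11] are uniform only for quasi-uniform nodes. In spatial statistics, the weak influence of distant observations is called the screening effect [12]. We need a form of it that holds for every finite set, with constants free of the input dimension.

Our proof uses weighted positivity, the method by which Mayboroda and Maz'ya [13] bounded polyharmonic functions in arbitrary domains. We derive the positivity from entrywise products of kernels, an approach suggested by Eilertsen's treatment of the fractional Laplacian [14].

We also bound the diagonal of $\mathbf S^{-1}$. Such bounds in terms of the ambient dimension are known from local nondeterminism [15] and from estimates for distance matrices [16,17], and comparison with a compactly supported kernel is standard there. To pass to the doubling dimension we use the random-projection argument of Indyk and Naor [18].

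### Organization

We first describe the network and state the storage theorem. We then present the two estimates behind it, followed by the matching impossibility result and the consequences for on-line learning. The proofs are collected in Materials and Methods.

## Results and Discussion

### 2.1 The Memory Model

A *sample* consists of $m\ge2$ distinct patterns $\xi_1,\dots,\xi_m\in\mathbb R^n$, the columns of a matrix $\mathbf X$. Their associated outputs $y_1,\dots,y_m$ are arbitrary and form the columns of $\mathbf Y$. For a strictly positive definite kernel $K$, put

$$
s_{ij}=K(\xi_i,\xi_j),\qquad z_i(x)=K(\xi_i,x),\qquad \zeta(x)=\mathbf S^{-1}z(x). \tag{1}
$$

The entries of $\mathbf S^{-1}$ are denoted by $\hat s_{ij}$. Note that $\zeta(\xi_i)=e_i$, the $i$-th unit vector.

As in Theorem 3 of [3], the hidden layer applies a function $f$ to each coordinate, and the output layer is linear. Heteroassociative and autoassociative recall are

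$$
y=\mathbf Y f(\zeta(x)),\qquad\qquad x_{t+1}=\mathbf X f(\zeta(x_t)). \tag{2}
$$

A pattern *attracts* $x$ if the iteration started at $x$ converges to that pattern.

**Definition 1** *A sigmoid is a continuous nondecreasing function $f$ with $f(0)=0$ and $f(1)=1$. It is saturating with margin $\tau\in(0,\frac12)$ if $f=0$ on $(-\infty,\tau]$ and $f=1$ on $[1-\tau,\infty)$.*

A piecewise linear saturating sigmoid is a generalized sigmoid in the sense of [3].

**Definition 2** *The local separation of $\xi_i$ is $d_i=\min_{j\ne i}\|\xi_i-\xi_j\|$, and $\delta=\min_i d_i$. The doubling dimension [19] of the sample is the least $\kappa$ such that every subset of the sample can be split into at most $2^\kappa$ parts, each of at most half the diameter of that subset.*

We always have

$$
1\le\kappa\le\min\{\log_2m,\ n\log_29\}. \tag{3}
$$

The first upper bound comes from splitting into single points. For the second, a volume comparison shows that a set of diameter $D$ contains at most $9^n$ points with mutual distances above $D/4$.

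### 2.2 One Kernel for All Samples

In Sections 2.2 and 2.3, $K$ is the Laplace kernel of width $\sigma>0$:

$$
K(u,v)=\exp(-\|u-v\|/\sigma). \tag{4}
$$

**Theorem 1** *Let $K$ be the kernel (4), and let $f$ be saturating with margin $\tau$. For every sample, every index $i$, and every $x\in\mathbb R^n$ with*

$$
\|x-\xi_i\|\le\rho_i:=\frac{\tau^2}{2/\sigma+300\sqrt\kappa/d_i}, \tag{5}
$$

*we have $f(\zeta(x))=e_i$. Hence heteroassociative recall returns exactly $y_i$, and autoassociative recall reaches $\xi_i$ in one step and remains there. If $d_i\le\sigma$, then*

$$
\rho_i\ \ge\ \frac{\tau^2}{302}\,\frac{d_i}{\sqrt\kappa}\ \ge\ \frac{\tau^2}{302}\,\frac{d_i}{\sqrt{\log_2m}}. \tag{6}
$$

The proof is in Section 3.4. We have not optimized the constants. If the patterns come from a known bounded domain, one can take $\sigma$ equal to its diameter once and for all.

**Remark 1** The case $x=\xi_i$ is the conclusion of Theorem 1 of [3], and it is classical that any strictly positive definite kernel provides it. The new content is the ball (5).

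**Remark 2** The estimate $c/(\|\mathbf S^{-1}\|L)$ of [3] never exceeds $c\delta$, whichever kernel is chosen. Indeed, if $\xi_i,\xi_j$ is a closest pair and $v=(e_i-e_j)/\sqrt2$, then $v^T\mathbf Sv\le L\delta$.

**Example 1** *Let $\xi_j=2^{-j}b$ for $j=1,\dots,m$, where $b$ is a unit vector, and let $\sigma=1$. Then $\kappa=1$, $\delta=2^{-m}$ and $d_1=1/4$. The radii guaranteed for $\xi_1$ in [3] and [4] are $O(2^{-m})$. Theorem 1 gives at least $\tau^2/1208$ for all $m$ and $n$.*

### 2.3 Screening and Synaptic Weights

A pattern in a tight cluster necessarily has a large weight $\hat s_{jj}$. The next theorem shows that its nearest neighbor screens it, by a factor that cancels this growth.

**Theorem 2** *For the kernel (4), every sample, every $x\in\mathbb R^n$, and all $i\ne j$,*

$$
|\zeta_i(x)-1|^2\le\frac{2\|x-\xi_i\|}{\sigma}\,\hat s_{ii},\qquad
|\zeta_j(x)|^2\le\frac{2\|x-\xi_i\|}{\sigma}\,\hat s_{jj}\,\min\Big\{1,\frac{4d_j}{\|x-\xi_j\|}\Big\}. \tag{7}
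$$

The minimum is read as 1 when $x=\xi_j$.

**Remark 3** Replacing the minimum by 1 and each $\hat s_{jj}$ by $\|\mathbf S^{-1}\|$ gives the radius $\tau^2/(2\|\mathbf S^{-1}\|L)$ with $L=1/\sigma$. For this kernel and saturating sigmoids, (7) therefore contains an estimate of the form stated in [3].

The weights themselves are controlled by the local separation.

**Theorem 3** *For the kernel (4) and every sample,*

$$
\hat s_{jj}\le1+\frac{35\,\sigma\sqrt\kappa}{d_j},\qquad j=1,\dots,m. \tag{8}
$$

Theorems 2 and 3 are proved in Sections 3.2 and 3.3. The same arguments bound the Lagrange functions everywhere, with no quasi-uniformity assumption.

**Corollary 1** *For the kernel (4) of any width and every sample, $|\zeta_j(x)|\le17\,\kappa^{1/4}$ for all $j$ and all $x\in\mathbb R^n$.*

### 2.4 Optimality of the Radius

A memory whose input dimension may grow needs a kernel that is valid in every dimension.

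**Definition 3** *A kernel $K(u,v)=g(\|u-v\|^2)$ is admissible if $g$ is continuous and nonconstant, $g(0)=1$, and $K$ is positive definite on every $\mathbb R^n$. A pair $(K,f)$ has relative radius $c>0$ at size $m$ if there is $D>0$ with the following property: in every sample of at most $m$ patterns and diameter at most $D$, in any dimension, each $\xi_i$ attracts all $x$ with $\|x-\xi_i\|<c\,d_i$.*

The Gaussian, Laplace, Matérn and inverse multiquadric kernels are admissible. The definition allows any number of recall steps. Since basins are disjoint, $c\le1/2$.

**Theorem 4** *Let $K$ be admissible, let $f$ be any sigmoid, and put $\theta=\min\{t:f(t)=1\}$. Suppose that $(K,f)$ has relative radius $c$ at size $m$.*

1. *If $m\ge3$, then $\liminf_{h\downarrow0}\,(1-g(h^2))/h>0$. In particular, $K$ is not differentiable on the diagonal.*
2. *If $m\ge9$, then*

$$
c^2\le\frac{40\ln(320/\theta)}{\ln 2m}\qquad\text{and}\qquad c^2\le\frac{40\ln(1280\ln2m)}{\ln2m}. \tag{9}
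$$

The proof occupies Sections 3.5 and 3.6.

By (6) and (9), for a fixed saturating sigmoid the best relative radius over admissible kernels is of order exactly $(\log m)^{-1/2}$, and the Laplace kernel attains this order. By (3), $\sqrt\kappa$ in (6) cannot be replaced by a nondecreasing function of smaller order. If the sigmoid may also depend on $m$, the possible gain is at most of order $\sqrt{\log\log m}$.

Among the positive definite exponential power kernels, the Laplace kernel is the borderline case.

**Corollary 2** *Let $K(u,v)=\exp(-\|u-v\|^\alpha)$. If $0<\alpha\le1$ and $f$ is saturating with margin $\tau$, then $(K,f)$ has relative radius $\big(\tau^2/(302\sqrt{\log_2m})\big)^{1/\alpha}$ at every size $m\ge2$. If $1<\alpha\le2$, no sigmoid gives a positive relative radius at size 3.*

### 2.5 Flexibility of the Memory

In Theorem 1, neither $K$ nor $f$ depends on the sample. Adding or deleting a pattern therefore requires only an update of $\mathbf S^{-1}$ and of the stored columns. The guarantee for an old pattern changes only through $d_i$ and $\kappa$, however close the new patterns are to each other. Deleting other patterns never weakens it.

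Appending zero coordinates to all patterns leaves $\mathbf S$, $d_i$ and $\kappa$ unchanged. The same radii then cover noise in the new coordinates.

### 2.6 Conclusions

With a fixed Laplace kernel and a saturating sigmoid, the kernel memory gives each pattern with $d_i\le\sigma$ an attraction radius of order at least $d_i/\sqrt\kappa$. For a fixed sigmoid, this order is the best possible among admissible kernels.

The results concern these balls only. Spurious attractors can occur: the origin is one whenever the sample is translated far enough from it. The samples used in Theorem 4 lie in $\mathbb R^{m+1}$, so we do not claim optimality in terms of a fixed input dimension, or among nonradial kernels.

## Materials and Methods

### 3.1 Positive Definite Kernels

We write $A\succeq0$, or PSD, for positive semidefiniteness. By Schur's theorem, the entrywise product $A\circ B$ of PSD matrices is PSD. We also use three results of Schoenberg [20,21].

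- **(S1)** For each point $p$, the kernel $\|u-p\|+\|v-p\|-\|u-v\|$ is PSD.
- **(S2)** For $0<\alpha\le1$, every finite subset of $\mathbb R^n$ with the metric $\|u-v\|^\alpha$ embeds isometrically in a Euclidean space.
- **(S3)** A kernel is admissible if and only if $g(u)=\int e^{-su}\,d\nu(s)$ for a probability measure $\nu$ on $[0,\infty)$ that is not concentrated at 0.

By (S3), admissible kernels are strictly positive definite, $g'<0$ on $(0,\infty)$, and $1-g$ is concave.

Let $\varphi$ be a feature map of $K$. For a finite set $P$, let $Q$ be the orthogonal projection onto the complement of the span of $\varphi(P)$, and put

$$
K_P(u,v)=\langle Q\varphi(u),Q\varphi(v)\rangle .
$$

The matrices of $K_P$ are Schur complements of Gram matrices, and $K_P(u,u)$ does not increase when $P$ grows.

The vector $w_j=\sum_l\hat s_{jl}\varphi(\xi_l)$ satisfies $\zeta_j(x)=\langle w_j,\varphi(x)\rangle$ and $\|w_j\|^2=\hat s_{jj}$. It is the only vector in the span of the stored features whose scalar product is 1 with $\varphi(\xi_j)$ and 0 with the others. Hence, for $P=\{\xi_l:l\ne j\}$, it equals $Q\varphi(\xi_j)/K_P(\xi_j,\xi_j)$. This gives

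$$
K_P(\xi_j,\xi_j)=1/\hat s_{jj},\qquad \zeta_j(x)=\hat s_{jj}\,K_P(x,\xi_j). \tag{10}
$$

In Sections 3.2–3.4, $K$ is the Laplace kernel, and we rescale so that $\sigma=1$.

### 3.2 Weighted Positivity and Proof of Theorem 2

**Lemma 1** *For every point $p$, the kernel $(\|u-p\|+\|v-p\|)\,K_{\{p\}}(u,v)$ is PSD.*

**Proof.** Write $a=\|u-p\|$, $b=\|v-p\|$ and $B=a+b-\|u-v\|$. Expanding $B^2$ and using $2\langle u-p,v-p\rangle=a^2+b^2-\|u-v\|^2$ gives

$$
(a+b)B=ab+\langle u-p,v-p\rangle+\tfrac12B^2 .
$$

The kernel $B$ is PSD by (S1), so all three terms on the right are PSD. Moreover,

$$
K_{\{p\}}(u,v)=e^{-\|u-v\|}-e^{-a}e^{-b}=e^{-a}e^{-b}(e^B-1).
$$

Therefore

$$
(a+b)K_{\{p\}}(u,v)=e^{-a}e^{-b}\cdot(a+b)B\cdot\sum_{l\ge1}\frac{B^{l-1}}{l!},
$$

which is an entrywise product of three PSD kernels. ∎

**Lemma 2** *Let $P$ be finite and $p\in P$. For any points $u,v$, with $a=\|u-p\|$ and $b=\|v-p\|$,*

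$$
(a+b)^2K_P(u,v)^2\le4ab\,K_P(u,u)\,K_P(v,v). \tag{11}
$$

**Proof.** The claim is trivial if $u=v$ or if one of the points lies in $P$. Otherwise we use the standard argument that a diagonal Lyapunov inequality passes to Schur complements.

Let $G$ be the matrix of $K_{\{p\}}$ on $\{u,v\}\cup(P\setminus\{p\})$. It is positive definite. Let $W$ be the diagonal matrix of the distances from these points to $p$. Lemma 1 says that $WG+GW\succeq0$. Multiplying by $G^{-1}$ on both sides gives $G^{-1}W+WG^{-1}\succeq0$.

The $\{u,v\}$ block of $G^{-1}$ is $C^{-1}$, where $C$ is the matrix of $K_P$ on $\{u,v\}$. Since $W$ is diagonal, taking this block yields $C^{-1}W_0+W_0C^{-1}\succeq0$ with $W_0=\operatorname{diag}(a,b)$. Multiplying by $C$ on both sides gives $W_0C+CW_0\succeq0$. Nonnegativity of the determinant of this matrix is (11). ∎

**Proof of Theorem 2.** Put $r=\|x-\xi_i\|$. The Cauchy–Schwarz inequality gives

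$$
|\zeta_i(x)-1|^2=\langle w_i,\varphi(x)-\varphi(\xi_i)\rangle^2\le\hat s_{ii}(2-2e^{-r})\le2r\hat s_{ii}.
$$

For $j\ne i$, let $P=\{\xi_l:l\ne j\}$, let $p\in P$ be a nearest neighbor of $\xi_j$, and put $a=\|x-p\|$. By (10) and (11),

$$
\zeta_j(x)^2\le\hat s_{jj}\,K_P(x,x)\,\frac{4a\,d_j}{(a+d_j)^2}. \tag{12}
$$

Since $\xi_i\in P$, we have $K_P(x,x)\le1-e^{-2r}\le2r$. The last factor in (12) is at most 1. It is also at most $4d_j/(a+d_j)$, and $a+d_j\ge\|x-\xi_j\|$. This proves (7). ∎

### 3.3 Random Projections and Proof of Theorem 3

Fix $j$ and translate the sample so that $\xi_j=0$. Write $d=d_j$ and $k=\lceil16\kappa\rceil\ge16$. Let $\mathbf G$ be a $k\times n$ matrix with independent standard normal entries. The following lemma is an explicit version of the argument in [18].

**Lemma 3** *With probability at least $3/4$, $\|\mathbf G\xi_l\|\ge\frac5{16}\sqrt k\,d$ for all $l\ne j$.*

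**Proof.** The statement is scale invariant, so let $d=1$. Put $H=\mathbf G/\sqrt k$ and $q(t)=te^{(1-t^2)/2}$. For $v\ne0$, the Chernoff bounds for the chi-square law [22] are

$$
\Pr(\|Hv\|\le t\|v\|)\le q(t)^k\quad(0<t<1),\qquad \Pr(\|Hv\|\ge t\|v\|)\le q(t)^k\quad(t>1).
$$

For $a=0,1,\dots$, consider the patterns with norm in $[2^a,2^{a+1})$. This shell has diameter at most $2^{a+2}$. Repeated splitting gives nested partitions of it, at levels $l\ge7$, into at most $2^{\kappa(a+l+2)}$ cells of diameter at most $2^{-l}$. Choose a representative in every cell.

A *link* of level $l$ is the difference between the representative of a cell of level $l+1$ and that of its parent. Its length is at most $2^{-l}$, and shell $a$ has at most $2^{\kappa(a+l+3)}$ such links. We exclude two events.

*Event 1: for some $a$, a level-7 representative $v$ of shell $a$ has $\|Hv\|\le(a+48)/128$.* The probability is at most $\sum_a\beta_a^k$, where

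$$
\beta_a=2^{(a+9)/16}\sqrt e\;2^{-a}\,\frac{a+48}{128}.
$$

Here $\beta_0<0.914$ and $\beta_{a+1}<0.54\,\beta_a$. The sum is therefore below $0.914^{16}/(1-0.54^{16})<0.24$.

*Event 2: for some $a$ and $l$, a nonzero level-$l$ link $v$ of shell $a$ has $\|Hv\|\ge\frac{a+l}2\|v\|$.* Put $b=a+l\ge7$. We have $2^{(b+3)/16}q(b/2)\le2^{-b/2}$, because the left side is below $0.02$ at $b=7$ and its successive ratios are below $0.2$. Each $b$ arises from at most $b$ pairs $(a,l)$. The probability is thus at most $\sum_{b\ge7}b\,2^{-8b}<0.01$.

The cells eventually become single points. Every pattern $\xi$ of shell $a$ is therefore a level-7 representative plus one link of each level $l\ge7$. If neither event occurs, then

$$
\|H\xi\|\ge\frac{a+48}{128}-\sum_{l\ge7}2^{-l}\,\frac{a+l}2=\frac{a+48}{128}-\frac{a+8}{128}=\frac5{16}.\qquad∎
$$

**Proof of Theorem 3.**

**Step 1. Represent the distance by compactly supported kernels.** On $\mathbb R^k$ let $\chi(t)=\max\{0,1-4\|t\|^2/k\}$ and $\psi=\chi*\chi/\|\chi\|_2^2$. Then $\psi(0)=1$, and $\psi(t)=0$ for $\|t\|\ge\sqrt k$. Also $\psi(t)=\mathbb E\cos\langle\omega,t\rangle$, where $\omega$ has density proportional to $|\hat\chi|^2$. By Plancherel's theorem,

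$$
\mathbb E\|\omega\|^2=\frac{\|\nabla\chi\|_2^2}{\|\chi\|_2^2}
=\frac4k\cdot\frac{\int_0^14r^{k+1}dr}{\int_0^1(1-r^2)^2r^{k-1}dr}=2(k+4).
$$

Averaging over $\mathbf G$ gives $\mathbb E\,\psi(\lambda\mathbf Gv)=\mathbb E\exp(-\lambda^2\|\omega\|^2\|v\|^2/2)$. Since $\int_0^\infty(1-e^{-\lambda^2a^2/2})\lambda^{-2}d\lambda=a\sqrt{\pi/2}$ for $a\ge0$, Tonelli's theorem yields

$$
\|v\|=\int\big(1-\psi(\lambda\mathbf Gv)\big)\,d\Pi(\lambda,\mathbf G). \tag{13}
$$

Here $\Pi$ is the product of $M^{-1}\lambda^{-2}d\lambda$ on $(0,\infty)$ with the law of $\mathbf G$, and

$$
M=\sqrt{\pi/2}\;\mathbb E\|\omega\|\le\sqrt{\pi(k+4)}\le\sqrt{21\pi\kappa}.
$$

**Step 2. Isolate the pattern.** Let $\mathcal A$ be the set of pairs $(\lambda,\mathbf G)$ such that $\lambda\ge16/(5d)$ and $\mathbf G$ satisfies the conclusion of Lemma 3. Its measure $\mu=\Pi(\mathcal A)$ is finite, and

$$
\mu\ge\frac34\cdot\frac{5d}{16M}\ge\frac d{35\sqrt\kappa}.
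$$

Define the $m\times m$ matrix

$$
\Psi_{il}=\frac1\mu\int_{\mathcal A}\psi\big(\lambda\mathbf G(\xi_i-\xi_l)\big)\,d\Pi .
$$

It is PSD with unit diagonal, and $\Psi_{jl}=0$ for $l\ne j$. Its entrywise powers $\Psi^{\circ l}$, $l\ge1$, share these properties, so $\Psi^{\circ l}\succeq e_je_j^T$.

**Step 3. Factor the Gram matrix.** Split the integral (13) over $\mathcal A$ and its complement, and exponentiate. This gives $\mathbf S=\mathbf S'\circ\mathbf S''$, where

$$
\mathbf S'=e^{-\mu}\sum_{l\ge0}\frac{\mu^l}{l!}\Psi^{\circ l}\succeq(1-e^{-\mu})\,e_je_j^T .
$$

The matrix $\mathbf S''$ has unit diagonal. It is PSD, as one sees by applying the same expansion to the part of the complement with $\lambda\ge\varepsilon$ and letting $\varepsilon\to0$. Schur's theorem now gives $\mathbf S\succeq(1-e^{-\mu})e_je_j^T$.

Evaluating both sides on $\mathbf S^{-1}e_j$ yields $\hat s_{jj}\ge(1-e^{-\mu})\hat s_{jj}^2$. Hence $\hat s_{jj}\le(1-e^{-\mu})^{-1}\le1+1/\mu$, which proves (8). ∎

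### 3.4 Correctness of Association

**Proof of Theorem 1.** Let $r=\|x-\xi_i\|\le\rho_i$. Then $r\le d_i/15$, so $\|x-\xi_j\|\ge\frac{14}{15}d_i$ for $j\ne i$. Theorems 2 and 3 give

$$
\zeta_j(x)^2\le2r\Big(1+\frac{35\sqrt\kappa}{d_j}\Big)\min\Big\{1,\frac{4d_j}{\|x-\xi_j\|}\Big\}
\le r\Big(2+\frac{300\sqrt\kappa}{d_i}\Big)\le\tau^2 .
$$

They also give $|\zeta_i(x)-1|^2\le r(2+70\sqrt\kappa/d_i)\le\tau^2$. Thus $f(\zeta(x))=e_i$, and the statements about recall follow from (2). If $d_i\le1$, then $2\le2\sqrt\kappa/d_i$, and (6) follows with the help of (3). ∎

**Proof of Corollary 1.** In (12) we have $K_P(x,x)\le\min\{1,2a\}$, because $p\in P$. Hence

$$
\zeta_j(x)^2\le\hat s_{jj}\min\{1,8d_j\}\le1+280\sqrt\kappa\le17^2\sqrt\kappa.\qquad∎
$$

### 3.5 Necessary Conditions for Attraction

In this section and the next, $(K,f)$ satisfies the hypothesis of Theorem 4, with $D$ as in Definition 3. We work in $\mathbb R^{m+1}$, with orthonormal basis $b_1,\dots,b_{m+1}$. The first lemma shows that, for the samples we need, extra recall steps do not help.

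**Lemma 4** *Consider an affinely independent sample of at most $m$ patterns and diameter at most $D$. Then $f(\zeta(x))=e_i$ whenever $\|x-\xi_i\|<c\,d_i$.*

**Proof.** Translating the sample and $x$ by the same vector $v$ does not change $f_j=f(\zeta_j(x))$. Suppose that $\sum_jf_j\ne1$, and fix $l\ne i$. We can then solve

$$
\sum_jf_j\,(\xi_j+v)=\xi_l+v
$$

for $v$. In the translated sample, $x+v$ is sent to the fixed point $\xi_l+v$, contrary to the hypothesis. Hence $\sum_jf(\zeta_j(x))=1$ throughout the ball.

At a point $x$ outside the affine hull of the sample, the vectors $x-\xi_j$ are linearly independent. So $x\mapsto(\|x-\xi_j\|^2)_j$ is a submersion there, and so is $\zeta$, since $g'<0$. The identity $\sum_jf(t_j)=1$ therefore holds for all $t$ in a box around $\zeta(x)$. Varying one coordinate at a time shows that $f$ is constant near each $\zeta_j(x)$.

Thus $f(\zeta(\cdot))$ is locally constant on the ball minus the affine hull. The hull has codimension at least 2, so this set is connected and dense in the ball. By continuity, $f(\zeta(\cdot))$ equals its value $e_i$ at $\xi_i$ on the whole ball. ∎

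**Lemma 5** *We have $\theta\ge c^2/4$.*

**Proof.** Take $\xi_1=0$ and $\|\xi_2\|^2=u\le D^2$, with $u$ so small that $g(u)\ge1/3$. Let $x=t\xi_2$ with $0<t<c$. Since $g$ decreases and $1-g$ is concave,

$$
\zeta_2(x)=\frac{g((1-t)^2u)-g(t^2u)\,g(u)}{1-g(u)^2}
\ge\frac{g(u)}{1+g(u)}\cdot\frac{1-g(t^2u)}{1-g(u)}\ge\frac{t^2}4 .
$$

By Lemma 4, $f(\zeta_2(x))=0$, so $\theta>t^2/4$. Let $t\to c$. ∎

**Proof of Theorem 4, part 1.** Put $a=D/2$ and $r=ca/2$. For $0<h<a$ take

$$
\xi_1=0,\qquad\xi_2=ab_1+hb_2,\qquad\xi_3=ab_1-hb_2,\qquad x=rb_2 .
$$

Subtracting the last two equations of $\mathbf S\zeta=z$ gives

$$
\big(1-g(4h^2)\big)(\zeta_2-\zeta_3)=g\big(a^2+(r-h)^2\big)-g\big(a^2+(r+h)^2\big). \tag{14}
$$

As $h\to0$, the right side is asymptotic to $4r|g'(a^2+r^2)|\,h$.

The first equation and the average of the last two form a system for $\zeta_1$ and $\zeta_2+\zeta_3$. Its determinant tends to $1-g(a^2)^2>0$, so $\zeta_2+\zeta_3$ stays bounded. Lemma 4 gives $f(\zeta_2)=0$, and hence $\zeta_2<1$. So $\zeta_2-\zeta_3=2\zeta_2-(\zeta_2+\zeta_3)$ is bounded above. By (14), $1-g(4h^2)$ is at least a positive multiple of $h$ for all small $h$. ∎

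### 3.6 A Sample with a Small Basin

**Proof of Theorem 4, part 2.**

**Step 1. Choose a scale.** With $\nu$ as in (S3), define $\Gamma(t)=\int\min\{1,s/t\}\,d\nu(s)$. Then

$$
1-g(u)\le\Gamma(t)\max\{1,tu\}. \tag{15}
$$

Taking $u=1/t$ and using part 1, we see that $I(t)=t\,\Gamma(t)$ is at least a positive multiple of $t^{1/2}$ for large $t$.

On the other hand, $I(t)=\int_0^t\nu((s,\infty))\,ds$. If $\nu((t,\infty))<\Gamma(t)/4$ held for all large $t$, we would have $I'\le I/(4t)$ almost everywhere on a half-line. Then $I(t)=O(t^{1/4})$, a contradiction. So there are arbitrarily large $s_0$ with

$$
\nu((s_0,\infty))\ge\Gamma/4,\qquad\text{where }\Gamma:=\Gamma(s_0).
$$

**Step 2. Build the sample.** Put $N=m-1$ and $\Lambda=\ln2m$. Index the patterns by $0,\dots,N$. Let $\xi_0=0$ and $u_0=0$, and for $1\le j\le N$ let

$$
v_j=\Lambda\Big(1+\frac{j-1}N\Big),\qquad u_j=\frac{v_j}{s_0},\qquad\xi_j=\sqrt{u_j}\;b_j .
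$$

This sample is affinely independent, and $d_0^2=\Lambda/s_0$. We take $s_0$ so large that its diameter is at most $D$.

For $s>s_0$, the off-diagonal entries of the matrix $(e^{-s\|\xi_i-\xi_j\|^2})$ are at most $1/(2m)$, so this matrix dominates $\frac12\mathbf I$. For the other values of $s$ it is PSD. Integrating gives $\mathbf S\succeq\frac\Gamma8\mathbf I$.

Let $\gamma=\mathbf S^{-1}e_0$ and $p(s)=\sum_j\gamma_je^{-su_j}$. Since the patterns are orthogonal,

$$
\int p^2\,d\nu+\sum_{j\ge1}\gamma_j^2\big(1-g(2u_j)\big)=\gamma^T\mathbf S\gamma=\hat s_{00}\le\frac8\Gamma. \tag{16}
$$

**Step 3. Pass to an analytic function.** For $\operatorname{Re}v\ge0$ put

$$
F(v)=\int e^{-sv/s_0}p(s)\,d\nu(s),\qquad\Phi(v)=\frac{F(v)}{8(1+v)} .
$$

If $x$ is orthogonal to all the patterns, then $\zeta_0(x)=F(s_0\|x\|^2)$. In particular, $F(0)=1$.

We have $|1-e^{-sv/s_0}|^2\le4\max\{1,|v|\}\min\{1,s/s_0\}$. With (16) and the Cauchy–Schwarz inequality, this gives $|F(v)-1|^2\le32\max\{1,|v|\}$. Since $|1+v|\ge\max\{1,|v|\}$, it follows that $|\Phi|\le1$ on the half-plane.

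For $j\ge1$, the equation $(\mathbf S\gamma)_j=0$ reads $F(v_j)=-\gamma_j(1-g(2u_j))$. By (15), $1-g(2u_j)\le2v_j\Gamma$. Hence (16) gives $\sum_jF(v_j)^2/v_j\le16$. Using $(1+v)^2\ge4v$, we obtain

$$
\sum_{j=1}^N\Phi(v_j)^2\le\frac1{16}. \tag{17}
$$

**Step 4. Show that $\Phi$ is small on a segment.** Let $\varepsilon\le1$ be the maximum of $|\Phi|$ on $J=[\Lambda,2\Lambda]$. Cauchy's estimate gives $|\Phi'|\le1/\Lambda$ on $J$. So $|\Phi|\ge\varepsilon/2$ on a subinterval of length $\varepsilon\Lambda/2$, which contains at least $\varepsilon N/2-1$ of the points $v_j$.

If $\varepsilon N\ge4$, then (17) gives $\varepsilon^3N\le1$. Otherwise $\varepsilon<4/N\le N^{-1/3}$, because $N\ge8$. In both cases $\varepsilon\le N^{-1/3}$.

**Step 5. Propagate the bound toward the origin.** Put

$$
U(v)=\frac1\Lambda\int_J\ln\Big|\frac{v+t}{v-t}\Big|\,dt .
$$

This function is continuous on the closed half-plane and harmonic in its interior off $J$. It vanishes on the imaginary axis and at infinity. On $J$ it is at most $\ln4+1+\ln2<4$. For real $0<v<\Lambda$ it is at least $v/\Lambda$.

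The function $\ln|\Phi|+\frac{\ln N}{12}U$ is subharmonic in the open half-plane minus $J$, and its upper limits at the boundary and at infinity are at most 0. By the maximum principle it is nonpositive. Since $\ln N\ge0.6\,\Lambda$ for $m\ge9$, we get

$$
|F(v)|\le8(1+v)\,e^{-v/20}\le320\,e^{-v/40},\qquad0<v<\Lambda. \tag{18}
$$

**Step 6. Conclude.** For $0<v<c^2\Lambda$, the point $x=\sqrt{v/s_0}\;b_{m+1}$ satisfies $\|x-\xi_0\|<c\,d_0$. Lemma 4 gives $f(\zeta_0(x))=1$, so $F(v)\ge\theta$. Letting $v\to c^2\Lambda$ in (18) yields $c^2\Lambda\le40\ln(320/\theta)$. This is the first bound in (9).

By Lemma 5, it follows that $c^2\Lambda\le40\ln(1280/c^2)$. If $c^2\ge1/\Lambda$, this implies the second bound in (9). If $c^2<1/\Lambda$, that bound is immediate. ∎

**Proof of Corollary 2.** For $\alpha\le1$, embed the sample and the input $x$ by (S2). The kernel becomes the Laplace kernel of width 1, the local separations become $d_i^\alpha$, and $\zeta(x)$ is unchanged. Theorem 1 and (6) give the claim with $D=1$.

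For $1<\alpha\le2$, the kernel is admissible [20] and $1-g(h^2)=O(h^\alpha)=o(h)$. Part 1 of Theorem 4 then excludes a positive relative radius. ∎
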